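# Runaway Feedback Beyond the Urn: The Hidden Objective of Likelihood-Trained Predictive Policing

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive policing systems are retrained on incidents that their own patrols helped to record. The resulting distortion has been proved for a two-region urn and observed in simulations of real predictors. We show that it comes from likelihood training itself.

We consider finitely many regions, a fixed environment in which more patrol yields more records, and a model refit by maximum likelihood on all past incidents. The loop then climbs a hidden objective. In the setting of Ensign et al., this is the log-likelihood of reported crime plus the number of incidents the police discover. For every compact class of strictly positive allocations, the objective converges almost surely and every limit point is stationary for it. For tame classes, which include neural networks with bounded weights, the allocation itself converges. The class need not be convex and the feedback need not be weak.

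We also analyze a discrete-time form of PredPol's self-exciting model. In time average it reaches the urn's biased allocation under streaming EM when all incidents are discovered, under online gradient training when every region files reports, and under batch refitting with fixed decay when reports dominate. Convergence of batch PredPol under strong feedback remains open.

## 1 Introduction

A police department fits a model to its incident log, patrols where the model points, and adds what it finds to the log. Lum and Isaac (2016) simulated this cycle for PredPol and saw patrols pile up in a few neighborhoods. Ensign et al. (2018) explained the effect with a Pólya urn on two regions. If the log holds only *discovered* incidents, the region with slightly more crime eventually receives all the police. Incidents *reported* by residents soften the distortion without removing it.

An urn only counts. Deployed systems smooth over space, use demographic features, and model aftershocks. Ensign et al. name richer predictors and many regions as open directions, and their evidence that the urn describes PredPol is experimental. A vendor could therefore reply that the flaw is the urn's, and that a better model would not share it. We examine that reply.

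**Definition (Retraining Loop).** Each day, fit a model from a fixed class to all incidents logged so far by maximizing likelihood, and allocate patrols in proportion to its predictions.

### 1.1 Results

Let $p_i$ be the share of patrol sent to region $i$. Suppose that region logs reports at rate $r_i$ and discoveries at rate $d_ip_i$. The loop is governed by

$$\Phi(p)=\sum_i r_i\log p_i+\sum_i d_ip_i .$$

The first term measures fit to reported crime. The second is the expected number of discovered incidents, which the system was never asked to maximize. Every increasing feedback rule has an analogous objective.

1. **Arbitrary models (Theorem 2, the main result).** Over any compact class of positive allocations, $\Phi$ converges almost surely and all limit points are stationary. Over tame classes the allocation converges. For tame classes, convergence in time average holds even if retraining only finds a local optimum from a warm start.
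2. **Convex models (Theorem 1, Corollary 7).** The loop finds the global maximum of $\Phi$. This holds in the limit if every region files reports, and in time average if none does and every region appears in the historical log.
3. **Correct models do not help (Corollary 8).** Suppose the data are truthful and crime rates are unequal. A class that contains the true allocation, and can sharpen it, stays bounded away from it. Started from a long, perfect history, it shifts patrols toward high-crime regions with high probability.
4. **PredPol (Theorems 9 and 10).** In the three regimes listed in the abstract, the self-exciting model behaves like the urn, for any number of regions.

## 2 Related Work

We take the observation model and the goal from Ensign et al. (2018). Studies of realistic predictors have mostly used simulation (Lum and Isaac, 2016; Akpinar et al., 2021; Semsar et al., 2026).

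In performative prediction, retraining converges for strongly convex losses under weak feedback and can diverge otherwise (Perdomo et al., 2020). Under strong feedback, finding a stable model is PPAD-hard in general (Anagnostides et al., 2026), although the *mixture* of a no-regret learner's iterates is always approximately stable (Farina and Perdomo, 2026). Hardt (2026) obtains convergence under strong feedback for structured maps that contain a stable signal. Our fixed points are also analogues of Berk–Nash equilibria (Esponda and Pouzo, 2016). In that literature convergence is understood for one-dimensional models and can fail in general (Esponda et al., 2021). Theorem 2 gives convergence of the actual random sequence of models, in any dimension, without convexity or weak feedback.

The idea that refitting to one's own successes maximizes a reward is due to Dayan and Hinton (1997). The closest modern result is by Ferbach et al. (2024), who prove it for generative models retrained on curated samples. Their curation theorems use exact distributions and an unrestricted model class. We treat a single noisy, accumulating log and a restricted class.

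Several proof ideas are borrowed. Lemma 3 is a free-energy argument in the style of incremental EM (Neal and Hinton, 1998) and stochastic majorization–minimization (Mairal, 2013; Razaviyayn et al., 2016), where stationarity is proved for convex surrogates. Lemma 4 combines the be-the-leader inequality (Kalai and Vempala, 2005) with a lucky run of data, a device also used by Fudenberg et al. (2021). Lemma 6 adapts the Kurdyka–Łojasiewicz method (Attouch et al., 2010), absorbing errors in an extra variable as is done for inexact descent. The potential in Theorem 1 is modeled on that of Csiszár and Tusnády (1984). Lemma 11(i) is a variational stability condition in the sense of Mertikopoulos and Zhou (2019).

### 2.1 PredPol

PredPol (Mohler et al., 2015) predicts a background rate plus decaying aftershocks of recent incidents. We use a daily version with a finite memory of $W$ days. If $Y_t(i)$ counts the incidents logged in region $i$ on day $t$, with $Y_t=0$ for $t\le0$, the prediction is

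$$h_t(i)=\mu(i)+\theta\sum_{j=1}^W\kappa_\omega(j)\,Y_{t-j}(i),\qquad \kappa_\omega(j)=\frac{e^{-\omega j}}{\sum_{l=1}^We^{-\omega l}}. \tag{1}$$

As in the experiments of Ensign et al., patrols follow $p_t=h_t/H_t$, where $H_t=\sum_ih_t(i)$.

## 3 Predictive Policing with Likelihood Models

### 3.1 Goals and assumptions

There are $k\ge2$ regions, and $\Delta$ is the probability simplex on them. The allocation $p_t\in\Delta$ for day $t$ is determined by the history $\mathcal F_{t-1}$. The log is $N_t=N_0+Y_1+\dots+Y_t$, where $N_0\ge0$ holds historical counts, and $n_t=\|N_t\|_1$. We write $|\cdot|$ for the Euclidean norm and apply $\log$ coordinatewise. The true crime rates are $\lambda_i>0$.

**Goal 3.1 (Effective Policing).** The allocation should approach $\hat\lambda=\lambda/\|\lambda\|_1$.

**Assumption 3.1 (Monotone Feedback).** We have $\mathbb E[Y_t(i)\mid\mathcal F_{t-1}]=\ell_i(p_t(i))$, where each $\ell_i$ has a continuous positive derivative on $(0,1]$. The vector $Y_t$ lies in a finite set $\mathcal Y$. Whenever $\min_ip_t(i)\ge\delta>0$, every element of $\mathcal Y$ has conditional probability at least some $c(\delta)>0$.

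This allows skewed reporting, skewed discovery and diminishing returns. We write $\ell(p)=(\ell_i(p_i))_i$. The main example is the $k$-region form of the model of Ensign et al.

**Assumption 3.2 (Officer Model).** One officer visits region $i$ with probability $p_t(i)$ and discovers an incident there with probability $d_i\in(0,1)$. Independently, each region $i$ files a report with probability $r_i\in[0,1)$. Thus $\ell_i(z)=r_i+d_iz$.

We call the data *truthful* if $r=w_r\lambda$ and $d=w_d\lambda$ for weights $w_r,w_d>0$. We assume this only where stated.

**Assumption 3.3 (Model Class).** The available allocations are $\mathcal P=\{p(\phi):\phi\in\Theta\}$, where $\Theta$ is a compact subset of a Euclidean space and $p(\cdot)$ is a continuous map into the strictly positive points of $\Delta$.

The map $p(\cdot)$ may use any fixed features of the regions. Retraining is *global* if $\phi_{t+1}$ maximizes the log-likelihood $N_t\cdot\log p(\phi)$. It is *local* if $\phi_{t+1}$ is a local maximizer of this function with value at least that of $\phi_t$. Ties are broken arbitrarily, and $p_t=p(\phi_t)$. Global retraining is also local. The urn corresponds to global retraining over all of $\Delta$.

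The *hidden objective* is

$$\Phi(p)=\sum_i\int_1^{p_i}\frac{\ell_i(z)}{z}\,dz .$$

In the officer model this is the function of Section 1.1, up to a constant.

Call $p\in\mathcal P$ *self-confirming* if it maximizes $p'\mapsto\ell(p)\cdot\log p'$ over $\mathcal P$, so that it is a best fit to the data it generates. That function has the same gradient at $p$ as $\Phi$. Hence a self-confirming $p$ is *stationary*: no differentiable curve in $\mathcal P$ starting at $p$ increases $\Phi$ to first order.

### 3.2 Discovered incidents and convex models

We begin with a case that has a short, exact analysis. The digamma function $\psi$ is increasing and concave on $(0,\infty)$, with $\psi(x+1)-\psi(x)=1/x$ and $\psi(x)<\log x$.

**Theorem 1.** *Consider the officer model with $r=0$ and all $N_0(i)>0$. Retrain globally over a closed convex $\mathcal P\subseteq\Delta$ that contains a positive point. Let $J^*=\max_{p\in\mathcal P}d\cdot p$. Then*

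$$\mathbb E\sum_{t\ge0}\frac{J^*-d\cdot p_{t+1}}{n_0+t}\le\max_i\big[\psi(n_0)-\psi(N_0(i))\big].$$

*In particular, $\frac1T\sum_{t\le T}d\cdot p_t\to J^*$ almost surely.*

*Proof.* Let $p^\circ$ attain $J^*$, and set

$$S_t=\sum_id_ip^\circ_i\big[\psi(N_t(i))-\psi(n_t)\big]\le0 .$$

Abbreviate $p=p_{t+1}$, $N=N_t$ and $n=n_t$. The maximizer $p$ is positive. Moving it toward $p^\circ$ cannot raise the likelihood, so $\sum_iN_ip_i^\circ/p_i\le n$. By Cauchy–Schwarz,

$$J^{*2}\le\Big(\sum_i\frac{d_i^2p_i^\circ p_i}{N_i}\Big)\Big(\sum_i\frac{N_ip_i^\circ}{p_i}\Big)\le n\sum_i\frac{d_i^2p_i^\circ p_i}{N_i}.$$

An incident is logged in region $i$ with probability $d_ip_i$, so

$$\mathbb E[S_{t+1}-S_t\mid\mathcal F_t]=\sum_i\frac{d_i^2p_i^\circ p_i}{N_i}-\frac{J^*\,d\cdot p}{n}\ge\frac{J^*(J^*-d\cdot p)}{n}.$$

Summing, with $S_t\le0$ and $n_t\le n_0+t$, gives the bound. Kronecker's lemma gives the last claim. ∎

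**Significance.** The system discovers as many incidents as its class allows. If the class can put the whole force in the one region with the highest discovery rate, then in time average it does so. A larger convex class can only raise $J^*$.

### 3.3 Arbitrary models and monotone feedback

We now drop convexity and allow any monotone feedback. Call the system *tame* if $\Theta$, $p(\cdot)$ and the summands of $\Phi$ are definable in an o-minimal expansion of the real exponential field. By Wilkie (1996), this holds whenever they are built from finitely many arithmetic operations, exponentials, logarithms and comparisons. In the officer model it covers log-linear models, finite mixtures, and ReLU or sigmoid networks with softmax output, each over a box of parameters.

**Theorem 2.** *Under Assumptions 3.1 and 3.3, the following hold almost surely.*

*(a) With global retraining, $\Phi(p_t)$ converges and every accumulation point of $(p_t)$ is self-confirming.*

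*(b) With global retraining in a tame system, $p_t$ converges.*

*(c) With local retraining in a tame system, there is a random $p_\infty\in\mathcal P$ with $\frac1T\sum_{t\le T}|p_t-p_\infty|\to0$. If also $\Theta$ is convex and $p(\cdot)$ is $C^1$, then $p_\infty=p(\phi_\infty)$ for some $\phi_\infty$ satisfying the first-order condition for maximizing $\Phi\circ p$ on $\Theta$.*

The proof rests on one observation. In logarithmic coordinates $\Phi$ is convex, and its gradient is the expected record.

Write $u(\phi)=\log p(\phi)$, $u_t=u(\phi_t)$ and $U=u(\Theta)$. Choose $\delta$ with $\mathcal P\subseteq[\delta,1]^k$, and put $G(u)=\Phi(e^u)$ on $[\log\delta,0]^k$. Extend each summand of $G$ to $\mathbb R$ by its second-order Taylor polynomials at the endpoints. Then $mI\preceq\nabla^2G\preceq LI$ for constants $0<m\le L$. The convex conjugate $G^*$ satisfies $L^{-1}I\preceq\nabla^2G^*\preceq m^{-1}I$ and $\nabla G^*=(\nabla G)^{-1}$. Assumption 3.1 gives

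$$Y_t=\nabla G(u_t)+\xi_t,$$

where the $\xi_t$ are bounded martingale differences. For $t\ge1$, let $\gamma_t=1/(t+1)$ and define

$$q_t=N_t/t,\qquad v_t=\nabla G(u_{t+1})-q_t,$$

$$b_t=u_{t+1}-\nabla G^*(q_t),\qquad F_t=q_t\cdot u_{t+1}-G^*(q_t).$$

The vector $v_t$ is the gap between tomorrow's expected record and the average record so far. All four quantities are bounded and $\mathcal F_t$-measurable. The definitions and the bounds on $\nabla^2G^*$ give

$$q_{t+1}-q_t=\gamma_t(v_t+\xi_{t+1}),\qquad b_t\cdot v_t\ge\frac{|v_t|^2}{L},\qquad|b_t|\le\frac{|v_t|}{m}, \tag{2}$$

$$\frac{|v_t|^2}{2L}\le G(u_{t+1})-F_t\le\frac{|v_t|^2}{2m}. \tag{3}$$

For (3), note that the middle term is the Bregman divergence of $G^*$ between $q_t$ and $\nabla G(u_{t+1})$.

**Lemma 3 (Ascent).** *Under local retraining there are random $\tau_t$, almost surely $o(t^{-1/3})$, such that*

$$F_{t+1}+\tau_{t+1}\ge F_t+\tau_t+\gamma_t|v_t|^2/L .$$

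*Hence, almost surely, $F_t$ has a limit $F_\infty$ and $\sum_t\gamma_t|v_t|^2<\infty$.*

*Proof.* Retraining does not lower the likelihood, so $F_{t+1}\ge q_{t+1}\cdot u_{t+1}-G^*(q_{t+1})$. Expand $G^*$ at $q_t$ and use (2). For a constant $C$,

$$F_{t+1}\ge F_t+\gamma_t|v_t|^2/L+\gamma_t\,b_t\cdot\xi_{t+1}-C\gamma_t^2 .$$

Put $\tau_t=\sum_{s\ge t}(\gamma_sb_s\cdot\xi_{s+1}-C\gamma_s^2)$. The martingale $\sum_ss^{1/3}\gamma_sb_s\cdot\xi_{s+1}$ is bounded in $L^2$, so it converges. Summation by parts then gives $\tau_t=o(t^{-1/3})$. Finally, $F_t+\tau_t$ is nondecreasing and bounded. ∎

Lemma 3 makes $v_t$ small on most days. Over a nonconvex class, however, a single incident can move the best fit a long way, and this might happen infinitely often. The next lemma shows that any level of the objective, once touched, has a fixed chance of being essentially kept.

**Lemma 4 (Ratchet).** *Under global retraining, for each $\varepsilon>0$ there is $\rho>0$ such that for all $t$,*

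$$\Pr\Big(\liminf_sG(u_s)\ge G(u_t)-\varepsilon\;\Big|\;\mathcal F_{t-1}\Big)\ge\rho .$$

*Consequently $G(u_t)$ converges almost surely.*

*Proof.* We use two elementary facts.

*Averaging.* Suppose $A_{j+1}=(jA_j+g_j)/(j+1)$ and $g_j\ge A_j-Kj^{-1/3}$ for all $j\ge M\ge1$. Then $A_{j+1}\ge A_j-Kj^{-4/3}$, and summing gives

$$g_j\ge A_M-5KM^{-1/3}\quad\text{for all }j\ge M. \tag{4}$$

*Noise.* Let $R=\max_{u\in U}|u|$. For a starting day $\sigma$, put

$$Z_n=R\,\Big|\sum_{s=\sigma}^{\sigma+n-1}\xi_s\Big|+\Big|\sum_{s=\sigma}^{\sigma+n-1}\xi_s\cdot u_s\Big| .$$

Azuma's inequality and a union bound show that, uniformly in $\sigma$ and the history,

$$\Pr\big(Z_n\le K_0n^{2/3}\text{ for all }n\mid\mathcal F_{\sigma-1}\big)\to1\quad\text{as }K_0\to\infty. \tag{5}$$

Fix $K_0$ so that this probability is at least $1/2$.

*A lucky run.* The vector $\nabla G(u_t)$ is a convex combination of $\mathcal Y$. For any $M$, rounding the weights gives $y_1,\dots,y_M\in\mathcal Y$ whose sum $S$ satisfies $|S-M\nabla G(u_t)|\le C_0$, where $C_0=\sum_{y\in\mathcal Y}|y|$. With conditional probability at least $c(\delta)^M$, these are the records of days $t,\dots,t+M-1$. Suppose they are, and let $\sigma=t+M$.

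Let $V_s=\max_{u\in U}N_s\cdot u=N_s\cdot u_{s+1}$. Testing this maximum at an earlier model gives

$$V_{\sigma-1}\ge V_{t-1}+S\cdot u_t,\qquad V_s\ge V_{s-1}+Y_s\cdot u_s .$$

Fix $n\ge0$, write $u'=u_{\sigma+n}$, and let sums run over $\sigma\le s<\sigma+n$. Since $N_{t-1}\cdot u'\le V_{t-1}$,

$$V_{\sigma+n-1}\le V_{t-1}+S\cdot u'+\sum_sY_s\cdot u'.$$

Comparing the lower and upper bounds,

$$S\cdot(u'-u_t)+\sum_sY_s\cdot(u'-u_s)\ge0 .$$

Convexity gives $\nabla G(u)\cdot(u'-u)\le G(u')-G(u)$ for every $u$. Therefore

$$(M+n)\,G(u_{\sigma+n})\ge M\,G(u_t)+\sum_sG(u_s)-2RC_0-Z_n. \tag{6}$$

On the event in (5), we may apply (4) with $g_{M+n}=G(u_{\sigma+n})$, $A_M=G(u_t)$ and $K=K_0+2RC_0$. Choose $M$ with $5KM^{-1/3}\le\varepsilon$. The first claim follows with $\rho=c(\delta)^M/2$.

Now fix rationals $a$ and $\varepsilon>0$. If $\limsup_tG(u_t)>a$, then the event $\{\liminf_sG(u_s)\ge a-\varepsilon\}$ has conditional probability at least $\rho$ infinitely often. By Lévy's zero–one law, these probabilities converge to the indicator of the event, so the event occurs. Hence the upper and lower limits agree almost surely. ∎

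It remains to rule out endless drift along a level set of $\Phi$. We use the following known result, in which $\partial f$ is the limiting subdifferential.

**Lemma 5 (Bolte et al., 2007; Attouch et al., 2010; Bolte et al., 2014, Lemma 6).** *Let $f$ be proper, lower semicontinuous, and definable in an o-minimal structure. Suppose $f=f^*$ on a compact set $\Omega\subseteq\operatorname{dom}\partial f$. Then there are $\varepsilon>0$ and a continuous, concave, increasing $\eta:[0,\varepsilon)\to[0,\infty)$, of class $C^1$ on $(0,\varepsilon)$, such that*

$$\eta'(f(x)-f^*)\,\operatorname{dist}(0,\partial f(x))\ge1$$

*whenever $\operatorname{dist}(x,\Omega)<\varepsilon$ and $0<f(x)-f^*<\varepsilon$.*

**Lemma 6 (Finite length).** *Under local retraining in a tame system, $\sum_t\gamma_t|v_t|<\infty$ almost surely.*

*Proof.* Fix an outcome on which Lemma 3 holds, and take $t$ large. Put $z_t=(t^{-1/3}-\tau_t)^{1/2}$ and

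$$E_t=F_\infty-F_t+z_t^2=\big(F_\infty-F_t-\tau_t\big)+t^{-1/3}.$$

Then $E_t>0$ and $E_t\to0$. By Lemma 3 and $z_t^2\le2t^{-1/3}$, there is $c_1>0$ with

$$E_t-E_{t+1}\ge\gamma_t|v_t|^2/L+t^{-1/3}-(t+1)^{-1/3}\ge c_1\gamma_t(|v_t|+z_t)^2. \tag{7}$$

Define $f(\phi,q,z)=G^*(q)-q\cdot u(\phi)+z^2$ for $\phi\in\Theta$, and $f=+\infty$ otherwise. This function is definable, and it is continuous on its closed domain. At $x_t=(\phi_{t+1},q_t,z_t)$ it equals $-F_\infty+E_t$.

The vector $(0,-b_t,2z_t)$ is a Fréchet subgradient of $f$ at $x_t$. Indeed, $\phi_{t+1}$ locally maximizes $q_t\cdot u(\phi)$, and the cross term $(q-q_t)\cdot(u(\phi)-u_{t+1})$ is $o(|q-q_t|)$ by continuity of $u$.

Let $\Omega$ be the set of accumulation points of the bounded sequence $(x_t)$. It is compact, $\operatorname{dist}(x_t,\Omega)\to0$, and $f=-F_\infty$ on $\Omega$. Taking limits of the subgradients above shows that $\Omega\subseteq\operatorname{dom}\partial f$. Lemma 5 and (2) now give $\eta'(E_t)\ge c_2/(|v_t|+z_t)$ for some $c_2>0$. By concavity and (7),

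$$\eta(E_t)-\eta(E_{t+1})\ge\eta'(E_t)(E_t-E_{t+1})\ge c_1c_2\,\gamma_t|v_t| .$$

The left side telescopes. ∎

*Proof of Theorem 2.* (a) By Lemmas 3 and 4, $G(u_{t+1})-F_t$ converges. Lemma 3 also gives $\liminf|v_t|=0$. By (3) the limit is zero, and so $v_t\to0$. If $u_{t+1}\to u$ along a subsequence, then $q_t\to\nabla G(u)=\ell(e^u)$ along it. For each $u'\in U$, the inequality $q_t\cdot u_{t+1}\ge q_t\cdot u'$ passes to the limit. Thus $e^u$ is self-confirming.

(c) The series $\sum\gamma_t\xi_{t+1}$ converges, so (2) and Lemma 6 show that $q_t$ has a limit $q_\infty$. Put $u_\infty=\nabla G^*(q_\infty)$. Then

$$|u_{t+1}-u_\infty|\le\big(|v_t|+|q_t-q_\infty|\big)/m. \tag{8}$$

By Lemma 6 and Kronecker's lemma, the right side tends to zero in time average. So $u_\infty\in U$, and we take $p_\infty=e^{u_\infty}$.

For the last claim, choose a subsequence with $v_t\to0$ and $\phi_{t+1}\to\phi_\infty$. Local optimality on a convex set gives $q_t\cdot Du(\phi_{t+1})(\phi-\phi_{t+1})\le0$ for all $\phi\in\Theta$. In the limit, $q_\infty=\nabla G(u(\phi_\infty))$, so $\nabla(\Phi\circ p)(\phi_\infty)\cdot(\phi-\phi_\infty)\le0$.

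(b) Combine (8) with $v_t\to0$ from part (a). ∎

**Significance.** A tame, globally retrained system settles down however strong the feedback is, and it ends as the best fit in its class to the data it sees. Stable predictions and good fit to the log are therefore no evidence that feedback is absent. The stationarity condition that the limit satisfies is the one for $\Phi$, and $\Phi$ does not depend on the model class.

### 3.4 The role of reported incidents

**Corollary 7.** *Consider the officer model with all $r_i>0$. Retrain globally over a closed convex $\mathcal P\subseteq\Delta$ that contains a positive point. Then, for every $N_0$, $p_t$ converges almost surely to the unique maximizer of $\sum_ir_i\log p_i+d\cdot p$ on $\mathcal P$.*

*Proof.* Almost surely, $N_t(i)\ge r_it/2$ and $n_t\le(k+2)t$ for all large $t$. Comparing likelihoods with a fixed positive point then gives a deterministic $\delta>0$ such that $p_t$ eventually lies in $\mathcal P_\delta=\mathcal P\cap[\delta,1]^k$. Shrink $\delta$ so that $\mathcal P_\delta$ also contains the maximizer of $\Phi$.

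For each $n$, consider the system that retrains over $\mathcal P_\delta$ after day $n$, following the original rule whenever that rule picks a point of $\mathcal P_\delta$. Theorem 2(a) applies to it, with $N_n$ as the history. Almost surely the original system coincides with one of these. Its accumulation points are therefore stationary on $\mathcal P_\delta$. As $\Phi$ is strictly concave in $p$, the maximizer is the only such point. ∎

For $\mathcal P=\Delta$, Lagrange's condition gives the *urn limit*

$$p_i^*=\frac{r_i}{c^*-d_i},\qquad \mu^*:=\ell(p^*)=c^*p^*, \tag{9}$$

where $c^*>\max_id_i$ makes the entries of $p^*$ sum to one. For $k=2$ this is the root of the quadratic found by Ensign et al. With truthful data, $p_i^*/\lambda_i$ increases with $\lambda_i$. A bias in this direction persists without convexity.

**Corollary 8.** *Consider the officer model with truthful data, Assumption 3.3 and global retraining. Suppose $\mathcal P$ contains a differentiable curve starting at $\hat\lambda$ along which $\lambda\cdot p$ has positive initial derivative. Then there are $\kappa,\kappa'>0$ such that:*

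*(i) for every $N_0$, almost surely $\liminf_t\mathrm{KL}(\hat\lambda\,\|\,p_t)\ge\kappa$;*

*(ii) if $N_0=B\lambda$, then $\liminf_t\lambda\cdot p_t\ge\lambda\cdot\hat\lambda+\kappa'$ with probability tending to one as $B\to\infty$.*

For nonconstant $\lambda$, the sharpened allocations $p_i\propto\lambda_i^\beta$, with $\beta$ increasing from $1$, form such a curve. The derivative is the covariance of $\lambda$ and $\log\lambda$ under $\hat\lambda$, which is positive.

*Proof.* We have

$$\Phi(p)-\Phi(\hat\lambda)=w_d\,\lambda\cdot(p-\hat\lambda)-w_r\|\lambda\|_1\mathrm{KL}(\hat\lambda\,\|\,p). \tag{10}$$

So $\hat\lambda$ is not stationary, and it lies outside the compact set of self-confirming points. Theorem 2(a) gives (i).

For (ii), note that $p_1=\hat\lambda$. The derivation of (6), with no lucky run and $\sigma=1$, gives

$$nG(u_{n+1})\ge\sum_{s\le n}G(u_s)-Z_n .$$

Choose $K_0$ so that the event in (5) is as likely as desired, and then $M$ so that $5K_0M^{-1/3}$ is small. As $B\to\infty$, the allocations $p_1,\dots,p_M$ tend to $\hat\lambda$ uniformly over outcomes, because $\hat\lambda$ is the unique maximizer of $\lambda\cdot\log p$. Apply (4) with $g_j=G(u_{j+1})$ and $A_j=\frac1j\sum_{s\le j}G(u_s)$. With probability tending to one,

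$$\liminf_t\Phi(p_t)\ge\Phi(\hat\lambda)-w_r\|\lambda\|_1\kappa/2 .$$

Now (10) and (i) give (ii) with $\kappa'=w_r\|\lambda\|_1\kappa/(2w_d)$. ∎

**Significance.** This system has honest reports, honest officers, a correct model and a flawless history. It still moves patrols toward the high-crime regions and keeps them there.

## 4 Analyzing PredPol

The features in (1) are built from recent records, so they are themselves shaped by past patrols. Theorem 2 does not cover this, and we give separate arguments. Both use the officer model, in which crime has no real aftershocks.

### 4.1 Discovered incidents only

PredPol is fit by EM, which splits each incident between background and aftershock. In the *streaming* form, each incident is split once, on arrival. Start from a positive vector $B_0$ with $\|B_0\|_1\le n_0$, and set

$$\mu_t=\frac{B_{t-1}}{t},\qquad\theta_t=1-\frac{\|B_{t-1}\|_1}{n_{t-1}},\qquad B_t(i)=B_{t-1}(i)+Y_t(i)\frac{\mu_t(i)}{h_t(i)} .$$

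The decay $\omega_t$ may be fixed. It may also be re-estimated from the past by any rule with $\theta_t|\omega_{t+1}-\omega_t|=O(1/t)$ almost surely.

**Theorem 9.** *Suppose $r=0$ and $d_1>d_i$ for all $i\neq1$. Under streaming EM, $\frac1T\sum_{t\le T}p_t(1)\to1$ almost surely.*

*Proof.* Concavity gives $\psi(x+a)-\psi(x)\ge a/x$ for $a\in[0,1]$. Using also $1/y\ge2-y$,

$$\mathbb E\big[\psi(B_t(1))-\psi(B_{t-1}(1))\mid\mathcal F_{t-1}\big]\ge\frac{d_1p_t(1)\mu_t(1)}{h_t(1)B_{t-1}(1)}=\frac{d_1}{tH_t}\ge\frac1t+\frac{d_1-H_t}{d_1t}.$$

Hence

$$S_T=\psi(B_T(1))-\sum_{t\le T}\Big(\frac1t+\frac{d_1-H_t}{d_1t}\Big)$$

is a submartingale with bounded increments.

Write $a_t(j)=\theta_t\kappa_{\omega_t}(j)$, $\epsilon_s=d_1-d\cdot p_s\ge0$ and $\zeta_s=\|Y_s\|_1-d\cdot p_s$. The $\zeta_s$ are bounded martingale differences. Since

$$H_t=(1-\theta_t)\frac{n_{t-1}}t+\sum_ja_t(j)\|Y_{t-j}\|_1,$$

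we have almost surely, for $t>W$,

$$d_1-H_t=Q_t-\sum_ja_t(j)\zeta_{t-j}+O(t^{-1/3}),\qquad Q_t=\frac{1-\theta_t}{t}\sum_{s<t}\epsilon_s+\sum_ja_t(j)\epsilon_{t-j}\ge0 .$$

The total $n_t$ grows linearly because $\min_id_i>0$. So $\theta_t$, and with it $a_t$, moves by $O(1/t)$ per day. We may therefore replace $a_t(j)$ by the $\mathcal F_{t-j-1}$-measurable $a_{t-j}(j)$ in the series $\sum_ta_t(j)\zeta_{t-j}/t$, with summable error. The result is an $L^2$-bounded martingale, so the series converges. It follows that

$$\psi(B_T(1))-\log T=S_T+\frac1{d_1}\sum_{W<t\le T}\frac{Q_t}t+(\text{a convergent sequence}).$$

The left side is bounded above, since $B_T(1)\le n_0+T$. Thus $\sup_TS_T<\infty$ almost surely. A submartingale with bounded increments converges on the event that it is bounded above. Consequently $\sum_tQ_t/t<\infty$, and the left side has a finite limit.

This keeps $B_T(1)/T$, and hence $1-\theta_T$, bounded away from zero. So $\sum_tt^{-2}\sum_{s<t}\epsilon_s<\infty$, which implies $\sum_s\epsilon_s/(s+1)<\infty$. By Kronecker's lemma, $\epsilon_s\to0$ in time average. Finally, $\epsilon_s\ge(d_1-\max_{i\ne1}d_i)(1-p_s(1))$. ∎

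**Significance.** An arbitrarily small lead in discovery rate captures the whole force. The reason is visible in the first display of the proof. A larger prediction attracts more patrol, but EM then credits a proportionally smaller part of each incident to the background. The two effects cancel, and the background counts reinforce themselves as the balls in an urn do.

### 4.2 Discovered and reported incidents

Now suppose all $r_i>0$. The Poisson log-likelihood of day $t$ is $L_t(h)=Y_t\cdot\log h-\|h\|_1$. Restrict $z=(\mu,\theta)$ to the box $[\delta,2]^k\times[0,1]$, where $0<\delta\le\min_ir_i$. The box contains $z^*=(\mu^*,0)$, with $\mu^*$ as in (9). We say that *reports dominate* if

$$r_i>2d_ip_i^*\big(1+\log(1/p_i^*)\big)\quad\text{for all }i .$$

Here $d_ip_i^*$ is the rate of discovered incidents in region $i$ at the urn limit.

**Theorem 10.** *We have $\frac1T\sum_{t\le T}|h_t-\mu^*|\to0$, and hence $\frac1T\sum_{t\le T}|p_t-p^*|\to0$, in each of the following cases.*

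*(a) Almost surely, if $z$ is trained by projected gradient ascent on $L_t$ with step $t^{-1/2}$, and $\omega_t$ is chosen from the past in any way.*

*(b) Almost surely, if reports dominate, $\omega$ is fixed, and $z$ is refit daily by maximum likelihood on all past days.*

*(c) Almost surely on the event that the parameters converge, if $(z,\omega)$ is refit daily by maximum likelihood on all past days, with $\omega$ in a compact interval.*

Parts (a) and (c) allow feedback of any strength. The key is an inequality that holds for each prediction separately, so that it does not matter how patrols have shaped the features.

**Lemma 11.** *Let $h\ne\mu^*$ be positive, with $H=\|h\|_1$, $p=h/H$ and $\ell=\ell(p)$. Then:*

*(i) $\Gamma_1(h):=\sum_i(\ell_i/h_i-1)(\mu_i^*-h_i)>0$;*

*(ii) if reports dominate, $\Gamma_2(h):=\sum_i\ell_i\log(\mu_i^*/h_i)-c^*+H>0$.*

*Proof.* Put $x_i=p_i/p_i^*$ and $c=\|\ell\|_1$. By (9), $\ell_i=r_i(1-x_i)+c^*p_i$. Hence

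$$c-c^*=\sum_ir_i(1-x_i),\qquad\sum_i\frac{\ell_i}{x_i}=c+\chi,\qquad\text{where }\chi=\sum_ir_i\frac{(1-x_i)^2}{x_i}.$$

(i) By the AM–GM inequality,

$$\Gamma_1=\frac{c^*(c+\chi)}H+H-c-c^*\ge2\sqrt{c^*(c+\chi)}-(c+c^*).$$

Cauchy–Schwarz and $r_ix_i\le c^*p_i$ give $(c-c^*)^2\le\chi\sum_ir_ix_i\le c^*\chi$. Therefore

$$4c^*(c+\chi)-(c+c^*)^2\ge3c^*\chi .$$

So $\Gamma_1>0$ unless $\chi=0$. In that case $p=p^*$ and $H\neq c^*$, and $\Gamma_1=(c^*-H)^2/H>0$.

(ii) Let $D(a,b)=a\log(a/b)-a+b\ge0$. Using $\sum_i(r_i+d_ip_i^*)(1-x_i)=0$, we find

$$\Gamma_2=\sum_ir_iD(1,x_i)-\sum_id_ip_i^*D(x_i,1)-D(c,c^*)+D(c,H).$$

The log-sum inequality gives $D(c,c^*)\le\sum_id_ip_i^*D(x_i,1)$.

We also have $D(x,1)\le(1+\log^+x)D(1,x)$. For $x=e^y\ge1$ this is $e^y\ge1+y+y^2/2$. For $x\le1$ it is $\log x\le2(x-1)/(x+1)$. Since $x_i\le1/p_i^*$,

$$\Gamma_2\ge\sum_i\Big[r_i-2d_ip_i^*\big(1+\log(1/p_i^*)\big)\Big]D(1,x_i)+D(c,H).$$

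The right side vanishes only if $p=p^*$ and $H=c=c^*$. ∎

*Proof of Theorem 10.* The predictions stay in a compact set of positive vectors, on which $\Gamma_1$ and $\Gamma_2$ are continuous and vanish only at $\mu^*$. By the martingale law of large numbers, almost surely

$$\sum_{t\le T}\nabla L_t(h_t)\cdot(\mu^*-h_t)=\sum_{t\le T}\Gamma_1(h_t)+o(T), \tag{11}$$

$$\sum_{t\le T}\big[L_t(\mu^*)-L_t(h_t)\big]=\sum_{t\le T}\Gamma_2(h_t)+o(T). \tag{12}$$

By Lemma 11, it suffices to bound the left side of (11) above by $o(T)$. When reports dominate, the same bound for (12) also suffices. Given $\omega$ and the past, the prediction is linear in $z$, and $z^*$ predicts $\mu^*$.

(a) The left side of (11) equals $\sum_tg_t\cdot(z^*-z_t)$, where $g_t$ is the bounded gradient used on day $t$. For any bounded sequence $g_t$, projected gradient ascent with step $t^{-1/2}$ on a compact convex set makes this sum at most $O(\sqrt T)$ (Zinkevich, 2003).

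(b) The cumulative log-likelihood has Hessian $-\sum_{s,i}Y_s(i)f_{s,i}f_{s,i}^\top/(f_{s,i}\cdot z)^2$, where $f_{s,i}=\big(e_i,\sum_j\kappa_\omega(j)Y_{s-j}(i)\big)$ and $e_i$ is a standard basis vector. Consider a record in region $i$ preceded by $W$ days with no record there, or by $W$ days with exactly one each. These patterns give $f=(e_i,0)$ and $f=(e_i,1)$. In every block of $W+1$ days, each has conditional probability bounded below, so each occurs with positive lower frequency.

The cumulative log-likelihood is therefore eventually strongly concave on the box, with modulus of order $t$. Each day's term is Lipschitz in $z$, so $|z_{t+1}-z_t|=O(1/t)$. Viewing $L_t$ as a function of $z$, induction on $T$ gives

$$\sum_{t\le T}L_t(z_{t+1})\ge\max_z\sum_{t\le T}L_t(z)\ge\sum_{t\le T}L_t(z^*).$$

Hence the left side of (12) is at most $O(\log T)$.

(c) Let $h_t^T$ be the prediction for day $t$ under the parameters fitted after day $T$. Moving those parameters toward $z^*$, with $\omega$ held fixed, cannot raise the likelihood. So

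$$\sum_{t\le T}\nabla L_t(h_t^T)\cdot(\mu^*-h_t^T)\le0 .$$

The summands are bounded, and continuous in the parameters uniformly over records. If the parameters converge, replacing $h_t^T$ by $h_t$ changes the sum by $o(T)$. This bounds (11). ∎

**Significance.** In these regimes, modeling aftershocks does nothing to correct the long-run allocation. PredPol reaches the same biased point (9) as the urn.

## 5 Removing the Feedback

Ensign et al. repair the urn by discarding discovered incidents at random, a rejection form of Horvitz–Thompson weighting. That principle carries over directly to our model classes.

**Proposition 12.** *Consider the officer model with truthful data, Assumption 3.3 and global retraining. Keep every report, and keep an incident discovered in region $i$ with probability $\min_jp_t(j)/p_t(i)$. Then almost surely every accumulation point of $(p_t)$ minimizes $\mathrm{KL}(\hat\lambda\,\|\,p)$ over $\mathcal P$.*

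*Proof.* The filtered record has conditional mean $c_t\lambda$, where $c_t=w_r+w_d\min_jp_t(j)\ge w_r$. So $N_t/\sum_{s\le t}c_s\to\lambda$ almost surely, and the likelihood inequalities pass to the limit. ∎

The form of the filter matters. Their two-region rule keeps an incident when a second draw from $p_t$ names a different region. Applied unchanged to $k$ regions with no reports, it gives record rates proportional to $\lambda_ip_i(1-p_i)$. The allocation $\hat\lambda$ is then a fixed point of the urn only if $\hat\lambda_i(1-\hat\lambda_i)$ is the same for all $i$. For $k\ge3$, this forces all crime rates to be equal.

## 6 Discussion and Limitations

A likelihood-trained system cannot distinguish a region with more crime from one with more observers. We have shown that this confusion has a definite structure. The loop climbs an objective set by the feedback alone, and in the officer model that objective rewards discovering incidents. Changing the model class changes which allocations are available, but it leaves the objective the same.

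The results have limits. For nonconvex classes we prove stationarity, not global optimality, and the limit may depend on history and chance. Apart from Theorem 1, the statements are asymptotic. Training uses the whole log, so sliding windows are not covered. Records in a region must depend only on that region's patrol share, which excludes displacement of crime and rules that patrol the top few cells. The repair in Section 5 needs truthful data, although the convergence theorems do not.

Our account of PredPol is incomplete in one important respect. For batch refitting with reports under strong feedback, we show only that convergent parameters must yield the urn's allocation. We have not excluded perpetual oscillation, and we have not analyzed batch refitting with no reports. Crime that is itself self-exciting also remains to be treated.
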